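\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bs}{B_\star}
\newcommand{\cmin}{c_{\min}}
\newcommand{\wh}{\widehat}
\newcommand{\kl}{\mathrm{kl}}

\title{Tight Sample Complexity Bounds for Stochastic Shortest Path\\ under Every Positive Cost Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many calls to a generative model are needed to find an $\eps$-optimal policy in a stochastic shortest path (SSP) problem. The best known bounds scale with $SA/\cmin$, where $\cmin$ is the smallest cost, and hold up to logarithmic factors. We determine the minimax sample complexity separately for every positive cost function $c$, up to absolute constants. It equals
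\[
\Theta\Big(\frac{\Bs^3}{\eps^2}\sum_{k=1}^S w_{(k)}\log\frac{2k}{\delta}\Big),
\]
where $\Bs\ge4$ is the range of the optimal value function, $\eps\le\Bs/8$, $\delta\le1/8$ is the failure probability, and $w_{(1)}\ge\dots\ge w_{(S)}$ are the sums $\sum_a1/c(s,a)$ in decreasing order. Our algorithm does not know $\Bs$. It returns a stationary deterministic policy with small relative error at every state. We also give a cost-dependent upper bound for non-negative costs under restricted optimality.
\end{abstract}

\section{Introduction}

In a stochastic shortest path (SSP) problem, an agent must reach a goal state at the least expected total cost. No horizon is given and some policies never terminate, so the theory of discounted Markov decision processes (MDPs) with a generative model \citep{azar,sidford,agarwal,li} does not apply directly. \citet{tpvl} proved the first PAC bound for SSP. With $S$ states, $A$ actions, costs in $[\cmin,1]$, optimal values at most $\Bs$, and at most $\Gamma$ successors per state-action pair, their main theorem gives
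\begin{equation}\label{eq:old}
\widetilde O\Big(\frac{\Bs^3\Gamma SA}{\cmin\eps^2}+\frac{\Bs^2S^2A}{\cmin\eps}+\frac{\Bs^2\Gamma SA}{\cmin^2}\Big)
\end{equation}
samples for $\eps\le1$. \citet{chen} reduced the leading term to $\widetilde O(\Bs^3SA/(\cmin\eps^2))$. They also proved a lower bound $\Omega(\Bs^3SA\log(1/\delta)/(\cmin\eps^2))$ for a particular cost function. For discounted and average-reward MDPs, \citet{zurek} have since found the optimal rates for non-adaptive sampling up to constants, with logarithmic factor $\log(SA/\delta)$. We know of no equally precise result for SSP. Moreover, the SSP bounds charge every state-action pair at the rate of the cheapest one, although the learner knows all the costs.

In this paper we prove upper and lower bounds that match up to absolute constants for \emph{each} positive cost function. In particular, for all $\eps\le\Bs$,
\begin{equation}\label{eq:simple}
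O\Big(\frac{\Bs^3}{\eps^2}\,\log\frac{2S}{\delta}\,\sum_{s,a}\frac1{c(s,a)}\Big)
\end{equation}
samples suffice. The minimum cost is thus replaced by the harmonic mean of the costs, which can be larger by a factor of order $SA$. There is no lower-order term and no logarithm of $A$, $\Bs$, $1/\cmin$ or $1/\eps$. Our algorithm solves a system of penalized empirical Bellman inequalities. It finds the exact solution while drawing only some of the samples that define the system.

\section{Preliminaries}

\paragraph{Stochastic shortest path}
An instance has states $\cS=\{1,\dots,S\}$, actions $\cA=\{1,\dots,A\}$, an absorbing cost-free goal $g$, costs $c(s,a)\ge0$, and transition distributions $p_{s,a}$ on $\cS':=\cS\cup\{g\}$. We need the normalization $c\le1$ only for the lower bound. Let $\Pi$ be the set of stationary deterministic policies. For $\pi\in\Pi$, let $\tau_\pi(s)$ be the number of steps taken to reach $g$ from $s$, and let $V^\pi(s)$ be the expected total cost, with $V^\pi(g)=0$. A policy is \emph{proper} if it reaches $g$ almost surely from every state. We assume that a proper policy exists.

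For $f:\cS'\to\mathbb R$ we write $p_{s,a}f:=\sum_yp_{s,a}(y)f(y)$, and $\nabla_sf$ denotes the vector $y\mapsto f(y)-f(s)$. Inequalities and functions of vectors are component-wise. Logarithms are natural, and $O(\cdot)$ hides absolute constants only.

\begin{lemma}\label{lem:basic}
(i) \citep{bt} If $c>0$, some proper $\pi^\star\in\Pi$ is optimal at all states. Its value $V^\star$ satisfies $c(s,a)+p_{s,a}\nabla_sV^\star\ge0$, with equality for $a=\pi^\star(s)$.

(ii) Let $c\ge0$, $U\ge0$ and $U(g)=0$. If $c(s,\pi(s))+p_{s,\pi(s)}\nabla_sU<0$ for all $s\in\cS$, then $\pi$ is proper and $V^\pi\le U$.
\end{lemma}
For (ii), note that the inequalities still hold with $c+\zeta$ in place of $c$ for some $\zeta>0$. Iterating them gives $V^\pi+\zeta\,\E[\tau_\pi]\le U$.

\paragraph{Problem formulation}
The learner knows $c$ but not $p$. A call to the generative model at $(s,a)$ returns an independent draw from $p_{s,a}$, and calls may be chosen adaptively. We consider the two objectives of \citet{tpvl}.

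\paragraph{First case: positive costs}
Let $\cmin:=\min_{s,a}c(s,a)>0$ and $\Bs:=\|V^\star\|_\infty\ge\cmin$.
\begin{definition}
An algorithm is $(\eps,\delta)$-optimal with sample complexity $n$ on an instance if, with probability at least $1-\delta$, it makes at most $n$ calls and returns a proper $\pi\in\Pi$ with $V^\pi\le V^\star+\eps$.
\end{definition}

\paragraph{Second case: non-negative costs}
With zero costs, unrestricted optimality can require infinitely many samples \citep{chen}. Let $D_s:=\min_{\pi\in\Pi}\E[\tau_\pi(s)]$ and $D:=\max_sD_s$. For $\theta\in[1,\infty)$ define
\[
\Pi_\theta:=\{\pi\in\Pi:\E[\tau_\pi(s)]\le\theta D_s\text{ for all }s\},\qquad V^\star_\theta(s):=\min_{\pi\in\Pi_\theta}V^\pi(s).
\]
Lem.~\ref{lem:basic} with unit costs shows that $\Pi_\theta\ne\emptyset$. We define $(\eps,\delta,\theta)$-optimality as above, with the requirement $V^\pi\le V^\star_\theta+\eps$.

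\paragraph{The complexity of a cost function}
For $\sigma:\cS\times\cA\to(0,\infty)$, let $w_s:=\sum_a1/\sigma(s,a)$, and let $w_{(1)}\ge\dots\ge w_{(S)}$ be these numbers in decreasing order. Set
\[
\cC(\sigma,\delta):=\sum_{k=1}^Sw_{(k)}\log\frac{2k}{\delta}\ \le\ \log\frac{2S}{\delta}\sum_{s,a}\frac1{\sigma(s,a)}.
\]
By the rearrangement inequality, the decreasing order minimizes this sum among all orderings of the states. Hence $\cC$ is non-increasing in $\sigma$. Also $\cC(t\sigma,\delta)=\cC(\sigma,\delta)/t$ for $t>0$.

\section{A First Step: Penalized Bellman Inequalities for SSP}\label{sec:pen}

Fix a scale $b>0$, a relative accuracy $\eta\in(0,1]$, and an offset $\xi\in[0,b]$ such that $\sigma:=c+\xi>0$. The offset is zero except in Sect.~\ref{sec:zero}. Let
\[
\cP:=\{(s,a):c(s,a)\le b\},\qquad \cU:=\{U\in[0,b]^{\cS'}:U(g)=0\},\qquad \kappa_j:=\eta\,2^{-j-4}.
\]
Suppose that each $(s,a)\in\cP$ has independent batches of samples, indexed by $j=1,\dots,J_{s,a}$, with empirical distributions $\wh p_{s,a,j}$. For $f\in[-b,b]^{\cS'}$ define
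\begin{align*}
G^\alpha_{s,a}(f)&:=c(s,a)+p_{s,a}f+\alpha\big(\sigma(s,a)+p_{s,a}f^2/b\big),\\
\wh G_{s,a,j}(f)&:=c(s,a)+\wh p_{s,a,j}f+3\kappa_j\big(\sigma(s,a)+\wh p_{s,a,j}f^2/b\big),\\
\Phi_{s,a}(f)&:=\max_{j\le J_{s,a}}\wh G_{s,a,j}(f).
\end{align*}
The map $x\mapsto x+3\kappa_jx^2/b$ is strictly increasing on $[-b,b]$. So $\wh G_{s,a,j}$ and $\Phi_{s,a}$ are continuous and non-decreasing. Moreover, $\wh G_{s,a,j}(f)>0$ whenever $f\ge0$ on the support of $\wh p_{s,a,j}$. Variance bonuses that preserve monotonicity were used for regret minimization by \citet{zhang} and \citet{ebssp}. Certifying a policy by a one-sided Bellman inequality follows \citet{sidford}.

A vector $U\in\cU$ \emph{satisfies} $(s,a)$ if $\Phi_{s,a}(\nabla_sU)\ge0$, and \emph{violates} it otherwise. The pair is \emph{tight} if equality holds. The next lemma is deterministic and is proved in App.~\ref{app:useful}.

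\begin{lemma}\label{lem:struct}
Let $K\subseteq\cP$.
\begin{enumerate}
\item[(i)] Among the vectors in $\cU$ that satisfy all pairs of $K$, there is a greatest one, $U_K$. It is non-increasing in $K$. If $U_K(s)<b$, then some $(s,a)\in K$ is tight for $U_K$.
\item[(ii)] Let $U,Z\in\cU$. Suppose that each $s\in\cS$ with $Z(s)<b$ has a pair $(s,a)\in\cP$ such that $\Phi_{s,a}(\nabla_sZ)\le0\le\Phi_{s,a}(\nabla_sU)$. Then $U\le Z$.
\item[(iii)] For each $s\in\cS$ there is a continuous non-increasing curve $u\mapsto F^u\in[-b,b]^{\cS'}$ on $[0,b]$, with $F^0\ge0$ and $\nabla_sU_K=F^{U_K(s)}$. The curve depends only on the pairs of $K$ at states other than $s$ and on their batches.
\end{enumerate}
\end{lemma}

Part (iii) adapts the absorbing-state construction of \citet{agarwal}. The idea of using monotonicity along such a curve to avoid a covering argument appears in the residual bracketing of \citet{zurek}. We use (iii) for that purpose, and also to count violated pairs state by state.

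\section{Main Result}

Both of our algorithms call a routine \textsc{Certify}, which computes $\bar U:=U_\cP$ at one scale. It relabels the states so that $w_1\ge\dots\ge w_S$, and the actions at each state so that $\sigma(s,1)\le\dots\le\sigma(s,A)$. Then $1/\sigma(s,a)\le w_s/a$. The number of batches and their sizes are given by
\begin{equation}\label{eq:alloc}
z_s:=\Big(\frac{2s}{\delta}\Big)^{16},\qquad
J_{s,a}:=\min\{j\ge1:a\le z_s^j\},\qquad
n_{s,a,j}:=\Big\lceil\frac{6b\log(2z_s^{2j})}{\kappa_j^2\,\sigma(s,a)}\Big\rceil.
\end{equation}

Drawing every batch would cost extra logarithmic factors in $A$. The routine therefore \emph{opens} a batch, that is, draws its samples, only when it first needs it, and reuses the batch afterwards. It maintains a pool $K\subseteq\cP$, and opens all batches of a pair when that pair joins the pool. The states are split into blocks
\[
\cS_0:=\{1\},\qquad \cS_i:=\{s\in\cS:2^{2^{i-1}}\le s<2^{2^i}\}\quad(i\ge1).
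\]
The procedure \textsc{Sweep} is a nested version of the constraint sampling method of \citet{clarkson}. Its tests with growing batches resemble those used for bandits by \citet{assadi}.

\begin{framed}
\noindent\textbf{Algorithm 1:} $\textsc{Certify}(c,\xi,b,\eta,\delta)$.

\noindent Set $K:=\emptyset$ and run $\textsc{Sweep}(0)$. If $\|U_K\|_\infty>b/2$, return \textsc{fail}. Otherwise return a policy $\pi$ such that every $(s,\pi(s))$ is in $K$ and is tight for $U_K$.

\medskip
\noindent$\textsc{Sweep}(i)$: If $\cS_i=\emptyset$, return. Otherwise perform the following round $|\cS_i|+1$ times.
\begin{enumerate}
\item Select each $(s,a)\in\cP$ with $s\in\cS_i$ independently with probability $a^{-1/2}$. Add the selected pairs to $K$.
\item Run $\textsc{Sweep}(i+1)$.
\item Set $U:=U_K$, and keep $U$ fixed during this step. For each $(s,a)\in\cP\setminus K$ with $s\in\cS_i$, evaluate $\wh G_{s,a,j}(\nabla_sU)$ for $j=1,\dots,J_{s,a}$, stopping at the first non-negative value. If all values are negative, add $(s,a)$ to $K$.
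\end{enumerate}
\end{framed}

In the analysis we regard all batches as drawn in advance, so that $\bar U$ is defined even if some are never opened.

\begin{lemma}\label{lem:lazy}
\textsc{Certify} always ends with $U_K=\bar U$. It makes at most $C_0\,b\,\eta^{-2}\,\cC(\sigma,\delta)(1+X)$ calls, where $C_0$ is an absolute constant and $X\ge0$ is a random variable with $\E X\le\delta$.
\end{lemma}

\begin{lemma}\label{lem:scale}
\textsc{Certify} has the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-\delta/100$, it either fails or returns a proper $\pi$ with $V^\pi\le\bar U\le b/2$.
\item[(b)] Let $V$ be the optimal value function for the positive costs $c+\eta\xi$. If $\|V\|_\infty\le b/2$, then $\bar U\le(1+\eta)V$ with probability at least $1-\delta/100$.
\item[(c)] If $\xi=0$ and $b\le\Bs/8$, it returns a policy with probability at most $(8b/\Bs)\,\delta/100$.
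\end{enumerate}
\end{lemma}
These lemmas are proved in App.~\ref{app:lazy} and App.~\ref{app:upper}, respectively.

\subsection{Strictly Positive Cost Function}

As in \citet{tpvl}, the unknown range $\Bs$ is found by doubling.

\begin{framed}
\noindent\textbf{Algorithm 2:} $\textsc{Search}(c,\eps,\delta)$.

\noindent For $b=\cmin,2\cmin,4\cmin,\dots$, run $\textsc{Certify}(c,0,b,\min\{1,\eps/b\},\delta)$ with fresh samples. At the first run that does not fail, return its policy and the scale $b$.
\end{framed}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $c>0$, $\eps\in(0,\infty]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, \textsc{Search} returns a scale $b\in[2\Bs,8\Bs)$ and a proper $\pi\in\Pi$ with
\[
V^\pi\le\big(1+\min\{1,\eps/\Bs\}\big)V^\star\le V^\star+\eps,
\]
and its number of calls is
\[
O\Big(\Big(\frac{\Bs^3}{\eps^2}+\Bs\Big)\,\cC(c,\delta)\Big).
\]
\end{theorem}

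\begin{theorem}[Lower bound]\label{thm:lower}
Let $S\ge1$, $A\ge2$, $B\ge4$, $0<\eps\le B/8$ and $0<\delta\le1/8$. Fix any $c:\cS\times\cA\to(0,1]$. If an algorithm is $(\eps,\delta)$-optimal with sample complexity $n$ on every instance with costs $c$ and $\Bs\in[B/2,B]$, then
\[
n\ge\frac{B^3}{2048\,\eps^2}\,\cC(c,\delta).
\]
\end{theorem}

In the range of Thm.~\ref{thm:lower}, the minimax sample complexity is therefore $\Theta(B^3\eps^{-2}\cC(c,\delta))$ for every cost function $c$.

\paragraph{Proof sketch}
Along a near-optimal trajectory, the costs sum to $O(b)$ in expectation, and so do the squared value increments divided by $b$. We can therefore afford an error of order $\eta(c(s,a)+p_{s,a}f^2/b)$ at each pair, where $f$ is the value increment. Bernstein's inequality gives this accuracy with about $b/(\eta^2c(s,a))$ samples, times the logarithm of the inverse failure probability. The analysis needs it only at a few vectors: one point per pair on the curve of Lem.~\ref{lem:struct}(iii), and one concave transform of $V^\star$. \textsc{Sweep} tests the state of rank $s$ only $O(s^4)$ times, and rarely opens more than the first batch of a pair. This gives the factor $\log(2s/\delta)$. Finally, the error probabilities in Lem.~\ref{lem:scale}(c) form a geometric series, so doubling adds no logarithm. Full proofs are in App.~\ref{app:upper} and App.~\ref{app:lower}.

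\subsection{Any Cost Function and Restricted Optimality}\label{sec:zero}

For $c\ge0$ we estimate $D$ and perturb the costs, following \citet{tpvl}. The offset $\xi$ lets us allocate samples as if the costs were $c+\xi$, while paying only the bias of the smaller perturbation $\eta\xi$.

\begin{framed}
\noindent\textbf{Algorithm 3:} input $c,\theta,\eps,\delta$.
\begin{enumerate}
\item Let $\wh D$ be the scale returned by $\textsc{Search}(\mathbf 1,\infty,\delta/3)$. Set $T:=\theta\wh D$.
\item Let $\wh B$ be the scale returned by $\textsc{Search}(c+\eps/T,\infty,\delta/3)$. Set $b:=\max\{2\wh B,\eps\}$.
\item Return the output of $\textsc{Certify}(c,\,b/T,\,b,\,\eps/b,\,\delta/3)$.
\end{enumerate}
\end{framed}

\begin{theorem}\label{thm:zero}
Let $c\ge0$, $\theta\in[1,\infty)$, $\eps\in(0,\infty)$ and $\delta\in(0,1)$. Set $B_\theta:=\max\{\|V^\star_\theta\|_\infty,\eps\}$. Algorithm~3 is $(\eps,\delta,\theta)$-optimal with sample complexity
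\[
O\Big(\frac{B_\theta^3}{\eps^2}\,\cC\Big(c+\frac{B_\theta}{\theta D},\delta\Big)+DSA\log\frac{2S}{\delta}\Big),
\]
which is at most $O\big(\theta DB_\theta^2SA\,\eps^{-2}\log(2S/\delta)\big)$.
\end{theorem}

\section{Discussion}

For constant costs, $\cC(c,\delta)=\Theta(SA\log(2S/\delta)/\cmin)$. Thm.~\ref{thm:upper} then removes from \eqref{eq:old} the factor $\Gamma$, the last two terms and the restriction $\eps\le1$. Together with Thm.~\ref{thm:lower}, it also closes the logarithmic gap between the upper and lower bounds of \citet{chen}.

For non-constant costs the gain over both works can be polynomial. Suppose that one pair costs $1/(SA)$ and all others cost $1$. Then $SA/\cmin=(SA)^2$, whereas $\cC(c,\delta)\le2SA\log(2S/\delta)$. If $c(s,a)=(s/S)^2$, then $SA/\cmin=S^3A$, whereas $\cC(c,\delta)=\Theta(S^2A\log(2/\delta))$. The second example shows that even the $\log S$ in \eqref{eq:simple} is sometimes unnecessary.

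The closest analogues of our rate are in bandit problems. \citet{evendar} removed the factor $\log A$ from approximate best-arm identification. \citet{zhou} characterized the worst-case complexity of top-$m$ identification for each vector of known variances. Here $1/c(s,a)$ plays the role of a variance. The additional difficulty is that the quality of an action depends on the unknown values of the other states.

For restricted optimality, the bound of \citet{tpvl} scales as $\eps^{-3}$. \citet{chen} obtained the leading term $\widetilde O(TB^2SA/\eps^2)$, where $T$ bounds the hitting times of the competing policies and $B$ is the range of the restricted optimal value. Thm.~\ref{thm:zero} is a cost-dependent counterpart with a single logarithm. We do not prove that it is tight for every $c$.

Our results concern the number of samples. Each $U_K$ is determined by finitely many quadratic inequalities built from opened batches, but we do not claim that it can be computed in polynomial time. Also, our samples are tailored to $c$, whereas the uniform samples of \citet{tpvl} can be reused for other cost functions.

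\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{agarwal} A.~Agarwal, S.~Kakade, and L.~F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem[Assadi and Wang(2020)]{assadi} S.~Assadi and C.~Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. \emph{STOC}, 2020.
\bibitem[Azar et~al.(2013)]{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91(3), 2013.
\bibitem[Bertsekas and Tsitsiklis(1991)]{bt} D.~P. Bertsekas and J.~N. Tsitsiklis. An analysis of stochastic shortest path problems. \emph{Mathematics of Operations Research}, 16(3), 1991.
\bibitem[Chen et~al.(2023)]{chen} L.~Chen, A.~Tirinzoni, M.~Pirotta, and A.~Lazaric. Reaching goals is hard: settling the sample complexity of the stochastic shortest path. \emph{ALT}, 2023. arXiv:2210.04946.
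\bibitem[Clarkson(1995)]{clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.
\bibitem[Even-Dar et~al.(2006)]{evendar} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
\bibitem[G\"artner and Welzl(2001)]{gw} B.~G\"artner and E.~Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete \& Computational Geometry}, 25, 2001.
\bibitem[Li et~al.(2020)]{li} G.~Li, Y.~Wei, Y.~Chi, and Y.~Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900, 2020.
\bibitem[Mannor and Tsitsiklis(2004)]{mt} S.~Mannor and J.~N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.
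\bibitem[Sidford et~al.(2018)]{sidford} A.~Sidford, M.~Wang, X.~Wu, L.~F. Yang, and Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
\bibitem[Tarbouriech et~al.(2021a)]{tpvl} J.~Tarbouriech, M.~Pirotta, M.~Valko, and A.~Lazaric. Sample complexity bounds for stochastic shortest path with a generative model. \emph{ALT}, 2021. arXiv:2604.16111.
\bibitem[Tarbouriech et~al.(2021b)]{ebssp} J.~Tarbouriech, R.~Zhou, S.~S. Du, M.~Pirotta, M.~Valko, and A.~Lazaric. Stochastic shortest path: minimax, parameter-free and towards horizon-free regret. \emph{NeurIPS}, 2021.
\bibitem[Zhang et~al.(2021)]{zhang} Z.~Zhang, X.~Ji, and S.~S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. \emph{COLT}, 2021.
\bibitem[Zhou and Tian(2022)]{zhou} R.~Zhou and C.~Tian. Approximate top-$m$ arm identification with heterogeneous reward variances. arXiv:2204.05245, 2022.
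\bibitem[Zurek and Chen(2026)]{zurek} M.~Zurek and Y.~Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\end{thebibliography}

\appendix

\section{High-probability Events}

\begin{lemma}\label{lem:conc}
Let $f\in[-b,b]^{\cS'}$ be independent of batch $j$ of $(s,a)$. With probability at least $1-z_s^{-2j}$,
\[
G^{2\kappa_j}_{s,a}(f)<\wh G_{s,a,j}(f)<G^{4\kappa_j}_{s,a}(f).
\]
\end{lemma}
\begin{proof}
Condition on $f$ and let $v:=\sigma(s,a)+p_{s,a}f^2/b$. For $Y\sim p_{s,a}$, the variable $W:=f(Y)+3\kappa_jf(Y)^2/b$ lies in an interval of length $2b$. Since $|W|\le\frac32|f(Y)|$, its variance is at most $\frac94bv$. The claim fails only if the empirical mean of $W$ deviates from $\E W$ by at least $\kappa_jv$. By Bernstein's inequality, with $n=n_{s,a,j}$, this has probability at most
\[
2\exp\Big(-\frac{n\kappa_j^2v^2}{\frac92bv+\frac43b\kappa_jv}\Big)\le2\exp\Big(-\frac{n\kappa_j^2\sigma(s,a)}{6b}\Big)\le z_s^{-2j}.\qedhere
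\]
\end{proof}

At most $z_s^j$ actions at $s$ have $J_{s,a}=j$. Our union bounds will therefore use
\begin{equation}\label{eq:union}
\sum_{(s,a)\in\cP}z_s^{-2J_{s,a}}\le\sum_s\sum_{j\ge1}z_s^{-j}\le\sum_s\frac2{z_s}\le\frac{\delta}{100}.
\end{equation}

\section{Useful Results}\label{app:useful}

\begin{proof}[Proof of Lem.~\ref{lem:struct}]
(i) The vectors in $\cU$ that satisfy $K$ form a compact set containing $0$. This set is closed under component-wise maxima. Indeed, if $U=\max\{U_1,U_2\}$ and, say, $U(s)=U_1(s)$, then $\nabla_sU\ge\nabla_sU_1$. So a maximizer of $\sum_sU(s)$ is the greatest element. Monotonicity in $K$ is immediate.

Suppose that $U_K(s)<b$ and that no pair of $K$ at $s$ is tight. A small increase of $U_K(s)$ preserves the inequalities at $s$ by continuity, and those at other states by monotonicity. This contradicts maximality.

(ii) Suppose that $\max(U-Z)>0$. Let $\mathcal M\subseteq\cS$ be the set of maximizers, and choose $s\in\mathcal M$ with the smallest $Z(s)$. Then $Z(s)<b$, and $\nabla_sU\le\nabla_sZ$ with equality exactly on $\mathcal M$. By hypothesis there are $a$ and $j$ with
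\[
0\le\wh G_{s,a,j}(\nabla_sU)\le\wh G_{s,a,j}(\nabla_sZ)\le0.
\]
Strict monotonicity of $x\mapsto x+3\kappa_jx^2/b$ forces $\wh p_{s,a,j}$ to be supported on $\mathcal M$. But $\nabla_sZ\ge0$ on $\mathcal M$, so $\wh G_{s,a,j}(\nabla_sZ)>0$, a contradiction.

(iii) Let $K^-$ consist of the pairs of $K$ at states other than $s$. Let $U^u$ be the greatest $U\in\cU$ that satisfies $K^-$ and has $U(s)\le u$. It exists by the argument in (i). Increasing $U(s)$ preserves the inequalities of $K^-$, so $U^u(s)=u$. Put $F^u:=\nabla_sU^u=U^u-u$, and note that $F^0\ge0$.

Let $0\le u<u+d\le b$ and $W:=\max\{U^{u+d}-d,0\}\in\cU$, so that $W(s)=u$. Consider a state $x\ne s$. If $W(x)=0$, then $\nabla_xW\ge0$. Otherwise $\nabla_xW\ge\nabla_xU^{u+d}$. In both cases $W$ satisfies the pairs of $K^-$ at $x$. Hence
\[
U^{u+d}-d\le W\le U^u\le U^{u+d},
\]
which gives $F^u-d\le F^{u+d}\le F^u$. The curve is thus continuous and non-increasing.

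Finally, take $u=U_K(s)$. Then $U^u\ge U_K$ with equality at $s$, so $\nabla_sU^u\ge\nabla_sU_K$. Thus $U^u$ also satisfies the pairs of $K$ at $s$, and $U^u=U_K$.
\end{proof}

\section{Analysis of the Sampling Routine: Proof of Lem.~\ref{lem:lazy}}\label{app:lazy}

Let $\cP_{\ge i}$ be the set of pairs in $\cP$ whose state lies in $\bigcup_{k\ge i}\cS_k$. The schedule of rounds is deterministic. For $s\in\cS_i$, the total number of rounds of $\textsc{Sweep}(i)$, over all its calls, is
\begin{equation}\label{eq:rounds}
M_s:=\prod_{k=0}^i(|\cS_k|+1)\le\prod_{k=0}^i2^{2^k}=2^{2^{i+1}-1}\le2s^4.
\end{equation}

\begin{lemma}\label{lem:sweep}
If $\textsc{Sweep}(i)$ starts with pool $K$ and ends with pool $K'$, then $U_{K'}=U_{K\cup\cP_{\ge i}}$.
\end{lemma}
\begin{proof}
We use downward induction on $i$. If $\cS_i=\emptyset$, then $\cP_{\ge i}=\emptyset$ and there is nothing to prove. Otherwise let $Z:=U_{K\cup\cP_{\ge i}}$. For each $s\in\cS$ with $Z(s)<b$, mark one pair of $K\cup\cP_{\ge i}$ at $s$ that is tight for $Z$.

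During the call, the pool stays inside $K\cup\cP_{\ge i}$, so $U_{K'}\ge Z$. By induction, the vector $U$ in step 3 of each round satisfies all of $K\cup\cP_{\ge i+1}$. A marked pair violated by $U$ therefore has its state in $\cS_i$. It is not yet in the pool, and step 3 adds it. There are at most $|\cS_i|$ marked pairs in this block and $|\cS_i|+1$ rounds. So in some round $U$ satisfies all marked pairs. Lem.~\ref{lem:struct}(ii) then gives $U_{K'}\le U\le Z$.
\end{proof}

Taking $i=0$ proves the first claim of Lem.~\ref{lem:lazy}. The next result is a weighted, single-state form of the sampling lemma \citep{clarkson,gw}.

\begin{lemma}\label{lem:sample}
Fix $s\in\cS_i$ and a round of $\textsc{Sweep}(i)$, and let $U$ be the vector in its step 3. Then
\[
\sum_{a:(s,a)\in\cP}a^{-1/2}\,\PP\big(U\text{ violates }(s,a)\big)\le1.
\]
\end{lemma}
\begin{proof}
Condition on all batches, on all earlier selections, and on this round's step 1 selections at states other than $s$. Let $K_0$ be the union of the pool at the start of the round, those other selected pairs, and $\cP_{\ge i+1}$. Let $R$ be the random set of actions selected at $s$. By Lem.~\ref{lem:sweep}, $U=U_{K_0\cup(\{s\}\times R)}$.

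All sets obtained by adding pairs at $s$ to $K_0$ share one curve $F$ in Lem.~\ref{lem:struct}(iii). Put $u_a:=U_{K_0\cup\{(s,a)\}}(s)$, so that $\Phi_{s,a}(F^{u_a})\ge0$. Order the actions by increasing $u_a$, breaking ties by index. This order does not depend on $R$.

If $R$ contains an action $a'$ that precedes $a$, then $U(s)\le u_{a'}\le u_a$. Hence $\nabla_sU=F^{U(s)}\ge F^{u_a}$, and $U$ satisfies $(s,a)$. Since the selections are independent,
\[
a^{-1/2}\,\PP\big(U\text{ violates }(s,a)\big)\le\PP(a\text{ is the first element of }R).
\]
The events on the right are disjoint. Sum over $a$ and remove the conditioning.
\end{proof}

We now count the calls. We have $\sigma\le2b$ on $\cP$, and $j4^j\le8^j$. By \eqref{eq:alloc}, the first $m$ batches of $(s,a)$ therefore contain $O\big(8^mb\log(2s/\delta)/(\eta^2\sigma(s,a))\big)$ samples. Let $m_{s,a}$ be the number of opened batches. The number of calls is
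\begin{equation}\label{eq:count}
O\Big(\frac b{\eta^2}\sum_s(8w_s+X_s)\log\frac{2s}\delta\Big),\qquad X_s:=\sum_{a:\,m_{s,a}\ge2}\frac{8^{m_{s,a}}}{\sigma(s,a)}.
\end{equation}
We bound $\E X_s$ in two parts, writing $z=z_s\ge2^{16}$.

\paragraph{Pairs that never join the pool}
Fix $(s,a)$. Consider an auxiliary run with the same batches and selections, in which $(s,a)$ is never added to the pool. The $M_s$ vectors against which this run tests state $s$ are independent of the batches of $(s,a)$. If $(s,a)$ never joins the pool in the real run, both runs use the same vectors.

Suppose that $(s,a)$ never joins and $m_{s,a}=j+1\ge2$. In the test that opened batch $j+1$, with $f=\nabla_sU$, we must have
\[
\wh G_{s,a,j}(f)<0\le\wh G_{s,a,j+1}(f).
\]
Indeed, if the last value were negative, the pair would open another batch or join the pool. On the other hand, $4\kappa_{j+1}=2\kappa_j$. So the conclusions of Lem.~\ref{lem:conc} for batches $j$ and $j+1$ would give
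\[
\wh G_{s,a,j+1}(f)<G^{2\kappa_j}_{s,a}(f)<\wh G_{s,a,j}(f).
\]
One of these two conclusions thus fails at one of the $M_s$ auxiliary vectors. This has probability at most $2M_sz^{-2j}$. The contribution of such pairs to $\E X_s$ is at most
\[
w_s\sum_{j\ge1}8^{j+1}\cdot2M_sz^{-2j}\le256M_sz^{-2}w_s\le M_sz^{-1/4}w_s.
\]

\paragraph{Pairs that join the pool}
Such a pair has $m_{s,a}=J_{s,a}$, and it contributes only if $J_{s,a}\ge2$. In that case $a>z^{J_{s,a}-1}\ge z$, and so $8^{J_{s,a}}\le8a^{1/4}$.

The pair joins in step 1 with probability at most $M_sa^{-1/2}$. Let $q_a$ be the probability that it joins in step 3. Lem.~\ref{lem:sample} gives $\sum_aa^{-1/2}q_a\le M_s$. Using $1/\sigma(s,a)\le w_s/a$ in the second sum below, the contribution to $\E X_s$ is at most
\[
\sum_{a>z}\frac{8M_sa^{-1/4}}{\sigma(s,a)}+8w_s\sum_{a>z}a^{-3/4}q_a\le16M_sz^{-1/4}w_s.
\]

Adding the two parts and using \eqref{eq:rounds}, we obtain
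\[
\E X_s\le17\cdot2s^4\Big(\frac{\delta}{2s}\Big)^4w_s\le3\delta w_s.
\]
Lem.~\ref{lem:lazy} follows from \eqref{eq:count} with $X:=\sum_sX_s\log(2s/\delta)/(8\,\cC(\sigma,\delta))$. \qed

\section{Proof of Thm.~\ref{thm:upper}}\label{app:upper}

We first prove the three parts of Lem.~\ref{lem:scale}. When a pair $(s,a)$ is fixed, we write $c$, $\sigma$, $p$ and $J$ for its cost, offset cost, transition distribution and number of batches.

\begin{proof}[Proof of Lem.~\ref{lem:scale}(a)]
Fix $(s,a)\in\cP$, and let $F$ be the curve of Lem.~\ref{lem:struct}(iii) for $K=\cP$. The set $\{u\in[0,b]:c+pF^u\ge0\}$ is closed and contains $0$. Let $u^*$ be its maximum. The vector $F^{u^*}$ is independent of the batches at $s$. By Lem.~\ref{lem:conc}, with probability at least $1-z_s^{-2J}$,
\[
\Phi_{s,a}(F^{u^*})\ge\wh G_{s,a,J}(F^{u^*})>c+pF^{u^*}\ge0.
\]
On this event, $\Phi_{s,a}(F^u)>0$ for every $u\le u^*$. If $(s,a)$ is tight for $\bar U$, it follows that $\bar U(s)>u^*$, and hence $c+p\nabla_s\bar U<0$. By \eqref{eq:union}, this implication holds for all pairs with probability at least $1-\delta/100$. Lem.~\ref{lem:basic}(ii) concludes.
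\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:scale}(b)]
Let $Z:=V+\eta(V-V^2/(2b))$. Then $0\le Z\le(1+\eta)V\le b$, so $Z\in\cU$. Fix $s$, and let $a$ be the action of an optimal policy for the costs $c+\eta\xi$. Since $c\le V(s)\le b$, the pair $(s,a)$ is in $\cP$.

Put $d:=\nabla_sV$ and $f:=\nabla_sZ$. Then $pd=-(c+\eta\xi)$ and
\[
f=\beta d-\frac{\eta d^2}{2b},\qquad\beta:=1+\eta\Big(1-\frac{V(s)}b\Big)\ge1+\frac\eta2.
\]
Also $|f|\le2|d|$, because $x\mapsto x+\eta(x-x^2/(2b))$ is $2$-Lipschitz on $[0,b]$. Therefore
\[
c+pf\le c-\Big(1+\frac\eta2\Big)(c+\eta\xi)-\frac{\eta\,pd^2}{2b}
\le-\frac\eta2\Big(\sigma+\frac{pd^2}b\Big)\le-\frac\eta8\Big(\sigma+\frac{pf^2}b\Big).
\]
As $4\kappa_j\le\eta/8$, we get $G^{4\kappa_j}_{s,a}(f)\le0$ for all $j\ge1$.

The vector $f$ is deterministic. By Lem.~\ref{lem:conc}, $\Phi_{s,a}(\nabla_sZ)\le0$ holds for all $s$ and the chosen actions, except with probability $\sum_s\sum_jz_s^{-2j}\le\delta/100$. Since $\bar U$ satisfies every pair of $\cP$, Lem.~\ref{lem:struct}(ii) gives $\bar U\le Z\le(1+\eta)V$.
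\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:scale}(c)]
Define
\[
h:=\Bs+b-V^\star\ge b,\qquad\lambda:=\log(1+\Bs/b)>2,\qquad Z:=\frac b\lambda\log\frac{\Bs+b}h.
\]
Then $Z\in\cU$ and $\|Z\|_\infty=b$. If $Z$ satisfies every pair of $\cP$, then $\bar U\ge Z$ and the routine fails.

Fix $(s,a)\in\cP$ and let $f:=\nabla_sZ$. Lem.~\ref{lem:basic}(i) gives $ph\le h(s)+c$, so
\[
p\,e^{-\lambda f/b}=\frac{ph}{h(s)}\le1+\frac cb\le e^{c/b}.
\]
If $Z$ violates $(s,a)$, then $\wh p_{s,a,J}f<-c$. By the Chernoff bound, this has probability at most $\exp(-(\lambda-1)n_{s,a,J}\,c/b)$. Since $\sigma=c$, we have $n_{s,a,J}\,c/b\ge\log z_s^{2J}\ge1$. The probability is thus at most
\[
z_s^{-2J}e^{2-\lambda}\le z_s^{-2J}\cdot\frac{8b}{\Bs}.
\]
Sum over the pairs using \eqref{eq:union}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Write $\eta_b:=\min\{1,\eps/b\}$. Let $\bar b$ be the scale of the doubling sequence that lies in $[4\Bs,8\Bs)$. For the analysis, run \textsc{Certify} at every scale $b\le\bar b$, and let $X^{(b)}$ be the variable of Lem.~\ref{lem:lazy}. We exclude three events.
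\begin{itemize}
\item A run with $b\le\Bs/8$ returns a policy. By Lem.~\ref{lem:scale}(c) and a geometric sum, this has probability at most $2\delta/100$.
\item The conclusion of Lem.~\ref{lem:scale}(a), or of (b) where it applies, fails at one of the at most six scales in $(\Bs/8,8\Bs)$. This has probability at most $12\delta/100$.
\item $\sum_bb\eta_b^{-2}X^{(b)}>2\sum_bb\eta_b^{-2}$. By Markov's inequality, this has probability at most $\delta/2$.
\end{itemize}
Their total probability is below $\delta$. Assume that none occurs.

At scale $\bar b$ we have $\bar U\le2V^\star\le\bar b/2$. So \textsc{Search} stops at some $b\in(\Bs/8,\bar b]$. By (a), its policy is proper and $\Bs\le\|V^\pi\|_\infty\le b/2$. Hence $b\ge2\Bs$, and (b) applies at this scale. It gives $V^\pi\le\bar U\le(1+\eta_b)V^\star$, where $\eta_b\le\min\{1,\eps/\Bs\}$. The number of calls is at most
\[
3C_0\,\cC(c,\delta)\sum_{b\le\bar b}\Big(b+\frac{b^3}{\eps^2}\Big)=O\Big(\Big(\Bs+\frac{\Bs^3}{\eps^2}\Big)\cC(c,\delta)\Big).\qedhere
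\]
\end{proof}

\section{Proof of Thm.~\ref{thm:lower}}\label{app:lower}

At each state we place a copy of the bandit construction that \citet{chen} adapted from \citet{mt}, scaled to the given costs. We then account for how the failure probability is shared among the states.

\paragraph{The instances}
Relabel the actions so that action $A$ has the largest cost at each state. Let $\gamma:=4\eps/B\le1/2$. For $\mu\in\Pi$ set
\[
r_\mu(s,A):=1+\gamma,\qquad r_\mu(s,a):=1+2\gamma\,\mathbf 1\{\mu(s)=a\}\quad(a<A).
\]
In instance $\mu$, the pair $(s,a)$ leads to $g$ with probability $r_\mu(s,a)c(s,a)/B\le1/2$, and otherwise stays at $s$. Then $V^\pi(s)=B/r_\mu(s,\pi(s))$. So $\mu$ is optimal and $\Bs\in[B/2,B]$. Any other action at $s$ loses at least
\[
\frac{B\gamma}{(1+\gamma)(1+2\gamma)}\ge\frac{B\gamma}3>\eps.
\]
Stop the algorithm, with an arbitrary output, if it is about to exceed $n$ calls. It then always makes at most $n$ calls, and in each instance $\mu$ it outputs $\mu$ with probability at least $1-\delta$.

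\paragraph{The prior}
Let $w_s:=\sum_a1/c(s,a)$ and $w'_s:=\sum_{a<A}1/c(s,a)\ge w_s/2$. For $a<A$ put $\rho_{s,a}:=1/(c(s,a)w'_s)$, so that $\sum_{a<A}\rho_{s,a}=1$. Draw the coordinates of $\mu$ independently, with $\PP(\mu(s)=A)=1/2$ and $\PP(\mu(s)=a)=\rho_{s,a}/2$ for $a<A$.

Let $\PP_{s,a}$ be the joint law of $(\mu(x))_{x\ne s}$ and the algorithm's transcript and output, given $\mu(s)=a$. Let $E_s$ be the event that the output equals $A$ at $s$ and agrees with $\mu$ at all other states. Then $\PP_{s,A}(E_s)\ge1-\delta$, while $e_{s,a}:=\PP_{s,a}(E_s)\le\delta$ for $a<A$.

Put $e_s:=\sum_{a<A}\rho_{s,a}e_{s,a}$. On the event $E_s\cap\{\mu(s)\ne A\}$, which has probability $e_s/2$, the output is wrong at $s$ and nowhere else. These events are disjoint for different $s$, so
\begin{equation}\label{eq:share}
\sum_se_s\le2\delta.
\end{equation}

\paragraph{Change of measure}
Let $N_{s,a}$ be the number of calls to $(s,a)$. The binary relative entropy satisfies
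\[
x\log\frac1y-\log2\le\kl(x,y)\le\frac{(x-y)^2}{y(1-y)}.
\]
For $a<A$, changing $\mu(s)$ from $A$ to $a$ changes only the transition distribution of $(s,a)$. The chain rule and the data-processing inequality give
\[
\E_{s,A}[N_{s,a}]\,\frac{8\gamma^2c(s,a)}B\ge\mathrm{KL}(\PP_{s,A}\,\|\,\PP_{s,a})\ge(1-\delta)\log\frac1{e_{s,a}}-\log2\ge\frac12\log\frac1{e_{s,a}}.
\]
The last step uses $e_{s,a}\le\delta\le1/8$. Under the prior, $\E N_{s,a}\ge\frac12\E_{s,A}[N_{s,a}]$. By Jensen's inequality,
\[
n\ge\sum_s\sum_{a<A}\E N_{s,a}\ge\frac B{32\gamma^2}\sum_sw'_s\sum_{a<A}\rho_{s,a}\log\frac1{e_{s,a}}\ge\frac B{64\gamma^2}\sum_sw_s\log\frac1{e_s}.
\]
If $e_s$ is the $k$-th largest of $e_1,\dots,e_S$, then $e_s\le2\delta/k$ by \eqref{eq:share}. Since $\delta\le1/8$,
\[
\log\frac1{e_s}\ge\log\frac k{2\delta}\ge\frac12\log\frac{2k}\delta.
\]
Recall that $\cC(c,\delta)$ is the minimum of its defining sum over all orderings of the states. We conclude that
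\[
n\ge\frac{B}{128\gamma^2}\,\cC(c,\delta)=\frac{B^3}{2048\,\eps^2}\,\cC(c,\delta).
\]
This proves Thm.~\ref{thm:lower}. \qed

\section{Proof of Thm.~\ref{thm:zero}}

We analyze each step of Algorithm~3 conditionally on the earlier ones. We use throughout that $\cC(\cdot,\delta/3)\le3\,\cC(\cdot,\delta)$.

\paragraph{Correctness}
With unit costs, the optimal value at $s$ is $D_s$. By Thm.~\ref{thm:upper}, except with probability $\delta/3$, step 1 makes $O(DSA\log(2S/\delta))$ calls and gives $T\in[2\theta D,8\theta D)$.

Let $V'$ be the optimal value function for the costs $c+\eps/T$, and let $B':=\|V'\|_\infty$. The perturbation raises the value of each policy in $\Pi_\theta$ by at most $\theta D\eps/T\le\eps/2$. Hence $V'\le V^\star_\theta+\eps/2$ and $B'\le\frac32B_\theta$. By Thm.~\ref{thm:upper}, except with probability $\delta/3$, step 2 makes $O(B'\cC(c+\eps/T,\delta))$ calls and gives $4B'\le b\le24B_\theta$.

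In step 3 we have $\eta=\eps/b\le1$, $\xi=b/T\le b$ and $\eta\xi=\eps/T$. Except with probability $2\delta/300+\delta/6<\delta/3$, the conclusions of Lem.~\ref{lem:scale}(a) and (b) hold, and $X\le2$ in Lem.~\ref{lem:lazy}. Then $\bar U\le2B'\le b/2$, so a proper policy $\pi$ is returned. It satisfies
\[
V^\pi\le(1+\eps/b)V'\le V'+\eps/4\le V^\star_\theta+\eps.
\]

\paragraph{Number of calls}
The function $H(x):=x\,\cC(c+x/T,\delta)=\cC(c/x+1/T,\delta)$ is non-decreasing. Step 2 makes $O((B_\theta/\eps)H(\eps))$ calls, and step 3 makes $O((b/\eps)^2H(b))$ calls. Since $\eps\le B_\theta$ and $b\le24B_\theta$, both are $O((B_\theta/\eps)^2H(24B_\theta))$. Finally, $T\le8\theta D$ gives
\[
H(24B_\theta)\le24B_\theta\,\cC\Big(c+\frac{B_\theta}{\theta D},\delta\Big)\le24\,\theta DSA\log\frac{2S}\delta.
\]
Adding the calls of step 1 yields both stated bounds. \qed

\end{document}
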